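\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HLR}{\mathrm{HLR}}
\newcommand{\TNLR}{\mathrm{TNLR}}
\newtheorem{result}{Result}
\newenvironment{pf}{\par\noindent{\bf Proof}\par\nopagebreak}{\hfill$\square$\par\medskip}

\title{Report on short proofs for the asymptotic model of\\ Dirty Paper Coding Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Notation}

Let $\Lambda\subset\mathbb{R}^n$ be a lattice with closed Voronoi region $\mathcal V$ and second moment per dimension $\sigma_\Lambda^2$. The host $\bm X\sim\mathcal N(\bm 0,\sigma_X^2\bm I)$, the noise $\bm N\sim\mathcal N(\bm 0,\sigma_N^2\bm I)$ and the dither $\bm D\sim\mathcal U(\mathcal V)$ are independent, and $\sigma_N^2>0$. After distortion-compensated quantization \cite{CW} with parameter $\alpha\in(0,1]$, a channel of unknown gain $t_0>0$ delivers
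\[
\bm Z=t_0(\bm X-\alpha\bm S)+\bm N,\qquad \bm S\triangleq(\bm X-\bm D)\bmod\Lambda .
\]
For every value of $\bm X$, the dither makes $\bm S$ uniform on $\mathcal V$ (see, e.g., \cite{ZF}). Thus $\bm X$, $\bm S$ and $\bm N$ are independent and have zero mean. We write $\langle\bm a,\bm b\rangle=\bm a^T\bm b/n$, $|\bm a|^2=\|\bm a\|^2/n$, $\sigma_W^2=\alpha^2\sigma_\Lambda^2$, and
\[
v(t)\triangleq\sigma_N^2+(1-\alpha)^2t^2\sigma_\Lambda^2,\qquad v_0\triangleq v(t_0).
\]
The host-to-lattice and total-noise-to-lattice ratios are
\[
\HLR\triangleq\frac{\sigma_X^2}{\sigma_\Lambda^2},\qquad
\TNLR\triangleq\frac{v_0}{t_0^2\sigma_\Lambda^2}.
\]

Gain estimation from quantized signals was studied in \cite{EBG,SLH,DC}, among other works. Our subject is the analysis of the lattice case by Comesa\~na-Alfaro and P\'erez-Gonz\'alez \cite{CP}, to whom the model and the closed formulas below are due. Their report labels no statement as a theorem, so we treat both its central inequality and the conclusions drawn from it.
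\begin{itemize}
\item The inequality, which has an eight-step proof in \cite[Sect.~6.3.1]{CP}, places $t_0$ in the search interval and the minimum of the limiting target function in its main lobe. Result~\ref{r:main} proves it in a few lines, without derivatives, and adds the margin $\log(1/\TNLR)$. We know of no earlier proof other than that of \cite{CP}.
\item The conclusions are the Fisher information, bias, MSE lower-bound and optimal $\alpha$ of \cite[Sects.~10--12]{CP}, for fixed $t_0>0$, $\TNLR<1$ and large HLR. We obtain them from one curvature estimate and one slope. The good-lattice assumptions of \cite{CP} remain assumptions here.
\end{itemize}
No result of \cite{CP} is used in the proofs.

\section{Hypotheses}\label{sec:hyp}

Each result will say which of the following conditions it needs.
\begin{itemize}
\item {\bf H1:} $\sigma_X\to\infty$, with $t_0$, $\alpha$, $\sigma_\Lambda$ and $\sigma_N$ fixed.
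\item {\bf H2:} $\TNLR<1$. Equivalently, $\sigma_\Lambda^2>\sigma_{\Lambda_0}^2\triangleq\sigma_N^2/[\alpha(2-\alpha)t_0^2]$.
\end{itemize}
Let $\bm C=\bm X-\bm S\in\Lambda+\bm D$ be the centroid chosen by the embedder, and let $\bm U=(1-\alpha)t_0\bm S+\bm N$ be the total noise. For a trial gain $t>0$,
\[
\bm Z-t\bm C=\bm U-(t-t_0)\bm C=(t_0-t)\bm X+(t-\alpha t_0)\bm S+\bm N,
\]
and hence
\[
\sigma_E^2(t)\triangleq\E|\bm Z-t\bm C|^2=(t_0-t)^2\sigma_X^2+(t-\alpha t_0)^2\sigma_\Lambda^2+\sigma_N^2 .
\]
High-dimensional good lattices enter \cite[Sect.~11]{CP} through three assumptions about the limit $n\to\infty$, which we formulate as follows.
\begin{itemize}
\item {\bf G1} (norms concentrate): $|\bm S|^2\to\sigma_\Lambda^2$ in probability.
\item {\bf G2} (no modulo reduction below the threshold): $\Pr(\bm Z/t-\bm C\in\mathcal V)\to1$ along any sequence of values of $(t,\sigma_X)$ with $\limsup\sigma_E^2(t)/(t^2\sigma_\Lambda^2)<1$.
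\item {\bf G3} (saturation): the power per dimension of $\bm Z-t\bm C$ after reduction modulo $t\Lambda$ tends to $\min\{\sigma_E^2(t),t^2\sigma_\Lambda^2\}$.
\end{itemize}
These assumptions motivate the explicit function $\ell$ defined next. Apart from that, only Result~\ref{r:mse} invokes them, and it does not need G3.

\section{Target function definition}

The approximate maximum likelihood estimator $\hat t$ of \cite{CP} is a global minimizer over $t>0$ of
\[
L(t,\bm Z)=\frac{\|(\bm Z-t\bm D)\bmod t\Lambda\|^2}{v(t)}+n\log\big(2\pi v(t)\big)+\frac{\|\bm Z\|^2}{\sigma_X^2t^2}.
\]
We have $\E|\bm Z|^2=\kappa t_0^2\sigma_X^2$, where
\begin{equation}\label{eq:kappa}
\kappa-1=\frac{\alpha^2t_0^2\sigma_\Lambda^2+\sigma_N^2}{t_0^2\sigma_X^2}=\frac{2\alpha-1+\TNLR}{\HLR}>0 .
\end{equation}
The limiting form of $L/n$ studied in \cite{CP} is therefore
\[
\ell(t)\triangleq\frac{\min\{\sigma_E^2(t),t^2\sigma_\Lambda^2\}}{v(t)}+\ell_2(t),\qquad
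\ell_2(t)\triangleq\log\big(2\pi v(t)\big)+\kappa\frac{t_0^2}{t^2}.
\]
Its \emph{main lobe} is $J\triangleq\{t>0:\sigma_E^2(t)<t^2\sigma_\Lambda^2\}$. This is an open interval, since $\sigma_E^2(t)-t^2\sigma_\Lambda^2$ is a convex quadratic. Under H2 it contains $t_0$, and $\ell(t_0)=\ell_2(t_0)+1$.

\section{Search interval and main lobe}

For an initial guess $t_1>0$, the partially probabilistic search interval of \cite[Sect.~6.3]{CP} has the limiting form
\[
\mathcal I(t_1)\triangleq\{t>0:\ell_2(t)+1\le\ell(t_1)\}.
\]
Under H2, it contains $t_0$ exactly when $\ell(t_1)\ge\ell(t_0)$. Locating the minimum of $\ell$ calls for the same comparison. For $t\notin J$,
\begin{equation}\label{eq:diff}
\ell(t)-\ell(t_0)=f(t,\sigma_\Lambda^2)+(\kappa-1)\Big(\frac{t_0^2}{t^2}-1\Big),
\end{equation}
where
\[
f(t,\sigma_\Lambda^2)\triangleq\frac{t_0^2}{t^2}-2+\frac{t^2\sigma_\Lambda^2}{v(t)}+\log\frac{v(t)}{v_0}.
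\]
In \cite{CP} the last term of (\ref{eq:diff}) is dropped, and the same function $f$ arises for low-dimensional lattices.

\subsection{The main inequality}

\begin{result}\label{r:main}
Let $t_0>0$, $\sigma_N^2>0$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] For all $t>0$ and $\sigma_\Lambda^2>0$,
\[
f(t,\sigma_\Lambda^2)\ge\log\frac1{\TNLR},
\]
and the inequality is strict for $t\ne t_0$. Moreover, $f(\cdot,\sigma_\Lambda^2)$ is non-negative everywhere if and only if $\sigma_\Lambda^2\ge\sigma_{\Lambda_0}^2$.
\item[(b)] If $0<t\le t_0/\sqrt2$, then $f(t,\sigma_\Lambda^2)\ge0$ for every $\sigma_\Lambda^2\ge0$.
\end{enumerate}
\end{result}

\begin{pf}
(a) Apply $x-1\ge\log x$, which is strict for $x\neq1$, to the two brackets in
\[
f=\Big[\frac{t_0^2}{t^2}-1\Big]+\Big[\frac{t^2\sigma_\Lambda^2}{v(t)}-1\Big]+\log\frac{v(t)}{v_0}
\;\ge\;\log\Big(\frac{t_0^2}{t^2}\cdot\frac{t^2\sigma_\Lambda^2}{v(t)}\cdot\frac{v(t)}{v_0}\Big).
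\]
The product telescopes to $1/\TNLR$, which is at least $1$ when $\sigma_\Lambda^2\ge\sigma_{\Lambda_0}^2$. Otherwise $f(t_0,\sigma_\Lambda^2)=1/\TNLR-1<0$.

(b) The same elementary inequality gives $\log(v(t)/v_0)\ge1-v_0/v(t)$. Substituting this and multiplying by $v(t)$, we get
\[
v(t)f\ge\Big(\frac{t_0^2}{t^2}-2\Big)\sigma_N^2+\alpha(2-\alpha)t^2\sigma_\Lambda^2\ge0 .
\]
\end{pf}

Part (a) contains the statement that the eight steps of \cite{CP} set out to prove. Their last step also covers all $\sigma_\Lambda^2\ge0$ when $t\le\xi_2$, for a certain $\xi_2\le(1-\alpha)t_0/\sqrt{1+(1-\alpha)^2}$. Part (b) includes that range. Its constant cannot be improved, because $f(t,0)=t_0^2/t^2-2$.

\subsection{Points outside the main lobe}

The margin in Result~\ref{r:main} absorbs the term dropped in \cite{CP}, and so gives a statement at finite HLR.

\begin{result}\label{r:lobe}
Assume H2 and $\HLR\ge2/\log(1/\TNLR)$. Then $\ell(t)>\ell(t_0)$ for every $t\notin J$. Consequently, every global minimizer of $\ell$ lies in $J$, and $t_0\in\mathcal I(t_1)$ for every $t_1\notin J$.
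\end{result}

\begin{pf}
By (\ref{eq:diff}) and Result~\ref{r:main}(a), $\ell(t)-\ell(t_0)\ge\log(1/\TNLR)-(\kappa-1)$. By (\ref{eq:kappa}), $\kappa-1<2/\HLR$.
\end{pf}

\section{Fisher information analysis}

When the decoder finds the right centroid, $L/n$ equals the smooth function
\[
h(t)\triangleq\frac{q(t)}{v(t)}+\log\big(2\pi v(t)\big)+\frac{|\bm Z|^2}{\sigma_X^2t^2},\qquad q(t)\triangleq|\bm U-(t-t_0)\bm C|^2 .
\]
Its mean $\bar h=\E h$ coincides with $\ell$ on $J$. It is given by the same formula with the inner product $\E\langle\cdot,\cdot\rangle$ in place of $\langle\cdot,\cdot\rangle$, so one computation serves for both functions.

Following \cite[Sect.~10]{CP}, the Fisher information is that of the approximate model: the mean curvature of $L/2$ with the modulo reduction ignored, $I(t_0)\triangleq\frac n2\bar h''(t_0)$.

\begin{result}\label{r:curv}
Assume H1 and fix $K>0$. Uniformly for $|t-t_0|\le K/\sigma_X$,
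\[
\bar h''(t)=\frac{2\sigma_X^2}{v_0}\,(1+o(1)).
\]
In particular, $I(t_0)=(1+o(1))\,n\sigma_X^2/v_0$. If also $n\to\infty$, the same estimate holds for $h''$, with an error $o_P(1)$ that tends to $0$ in probability.
\end{result}

\begin{pf}
We have $|\bm C|/\sigma_X\to1$, $|\bm U|=O(1)$ and $|\bm Z|=O(\sigma_X)$. For the mean inner product this follows from the variances. For the empirical one it holds in probability, by the law of large numbers for $\bm X$ and Markov's inequality for $\bm S$ and $\bm N$.

On the given range it follows that $q=O(1)$, $|q'|\le2|\bm C|\sqrt q=O(\sigma_X)$ and $q''=2|\bm C|^2$. Since $v$ is a fixed smooth positive function,
\begin{equation}\label{eq:second}
h''=\frac{q''}{v}+2q'\Big(\frac1v\Big)'+q\Big(\frac1v\Big)''+(\log v)''+\frac{6|\bm Z|^2}{\sigma_X^2t^4}
=\frac{2|\bm C|^2}{v}+O(\sigma_X).
\end{equation}
Finally, $v(t)\to v_0$ uniformly on that range.
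\end{pf}

The formula for $I(t_0)$ also covers the low-dimensional regime of \cite{CP}, where $\TNLR\to0$ as $\HLR\to\infty$. Indeed, at $t_0$ the mean values are $q=v_0$, $q'=2(1-\alpha)t_0\sigma_\Lambda^2$ and $q''=2(\sigma_X^2+\sigma_\Lambda^2)$, while $0\le t_0v'=t_0^2v''\le2v_0$. For $\TNLR\le1\le\HLR$, the expansion in (\ref{eq:second}) thus equals $[2\sigma_X^2+O(\sigma_\Lambda^2)]/v_0$, with an absolute constant.

\section{Bias analysis}

Differentiating $h$ once gives its slope at the true gain:
\begin{equation}\label{eq:slope}
-\frac{v_0}{2}h'(t_0)=\langle\bm X,\bm U\rangle-\langle\bm S,\bm U\rangle+\frac{v_0|\bm Z|^2}{\sigma_X^2t_0^3}+\frac{v'(t_0)}{2}\Big(\frac{|\bm U|^2}{v_0}-1\Big).
\end{equation}
The mean of the right side is $\kappa v_0/t_0-(1-\alpha)t_0\sigma_\Lambda^2$. Under H1 it tends to
\[
\beta\triangleq\frac{v_0}{t_0}-(1-\alpha)t_0\sigma_\Lambda^2=\frac{\sigma_N^2}{t_0}-\frac{(1-\alpha)\sigma_W^2t_0}{\alpha}.
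\]
As in \cite[Sect.~11]{CP}, the bias is understood as the offset from $t_0$ of the minimizer of $\ell$.

\begin{result}\label{r:bias}
Assume H1 and H2. For large $\sigma_X$, the function $\ell$ has a unique global minimizer $t^*$, and
\[
t^*-t_0=b+o(\sigma_X^{-2}),\qquad b\triangleq\beta/\sigma_X^2 .
\]
\end{result}

\begin{pf}
Every $t\in J$ satisfies $|t-t_0|\sigma_X<t\sigma_\Lambda$, so $|t-t_0|<t_0\sigma_\Lambda/(\sigma_X-\sigma_\Lambda)$. Result~\ref{r:curv} therefore applies on all of $J$, and $\ell=\bar h$ is strictly convex there. By Result~\ref{r:lobe}, the minimum of the continuous function $\ell$ over the closure of $J$ is interior and global. It is unique by strict convexity. The mean value theorem gives $t^*-t_0=-\bar h'(t_0)/\bar h''(\xi)$ for some $\xi\in J$, and this is $(\beta+o(1))/\sigma_X^2$.
\end{pf}

\subsection{Search interval for an arbitrary initial guess}

The same estimates settle the case $t_1\approx t_0$, which is treated separately in \cite[Sect.~6.3.1]{CP}.

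\begin{result}\label{r:interval}
Assume H1 and H2. There is a constant $K$ such that, for large $\sigma_X$, every $\mathcal I(t_1)$ contains $t_0+K\sigma_X^{-2}$. It also contains $t_0$ whenever $|t_1-t_0|\ge K\sigma_X^{-2}$.
\end{result}

\begin{pf}
Outside $J$ we have $\ell(t_1)>\ell(t_0)$. Inside $J$, Result~\ref{r:curv} gives
\[
\ell(t_1)-\ell(t_0)\ge\bar h'(t_0)(t_1-t_0)+\frac{\sigma_X^2}{2v_0}(t_1-t_0)^2,
\]
with $\bar h'(t_0)$ bounded. This proves the second claim. It also shows that $\ell(t_1)\ge\ell_2(t_0)+1-O(\sigma_X^{-2})$ uniformly in $t_1$. The first claim follows for large $K$, because $\ell_2'(t_0)\le-2\sigma_N^2/(t_0v_0)$ and $\ell_2''$ is bounded near $t_0$.
\end{pf}

\section{Total MSE lower-bound and $\alpha$ optimization}

The bound of \cite[Sect.~12]{CP} is the leading-order form of $1/I(t_0)+b^2$, namely
\[
M\triangleq\frac{v_0}{n\sigma_X^2}+b^2 .
\]
It is reached there by inserting the approximate information and bias into the Cram\'er--Rao inequality. We prove it for the estimator $\hat t$ itself, by the classical linearization of the likelihood equation \cite{Cramer}.

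\begin{result}\label{r:mse}
Assume H1, H2, G1 and G2, with $n\to\infty$ and $\sigma_X\to\infty$ at any relative rate. Then
\[
\E\{(\hat t-t_0)^2\}\ge(1-o(1))\,M .
\]
\end{result}

\begin{pf}
Choose $c>0$ with $c^2+v_0<t_0^2\sigma_\Lambda^2$, and put $\delta=c/\sigma_X$. Since $\sigma_E^2(t_0\pm\delta)\to c^2+v_0$, assumption G2 applies at both points $t_0\pm\delta$. The region $\mathcal V$ is convex and $\bm Z/t-\bm C$ is affine in $1/t$. Hence, with probability tending to one, $L=nh$ on all of $[t_0-\delta,t_0+\delta]$. On that event either $|\hat t-t_0|\ge\delta$ or $h'(\hat t)=0$. By Result~\ref{r:curv} and the mean value theorem, with probability tending to one,
\begin{equation}\label{eq:alt}
|\hat t-t_0|\ge\min\{\delta,(1-o_P(1))|T|\},\qquad T\triangleq-\frac{v_0h'(t_0)}{2\sigma_X^2}.
\end{equation}

We now read $T$ off (\ref{eq:slope}). The first term there is $\sigma_X|\bm U|G/\sqrt n$, where $G=\bm X^T\bm U/(\sigma_X\|\bm U\|)$ is standard normal and independent of $(\bm S,\bm N)$. The host appears only once more, through
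\[
\frac{|\bm Z|^2}{\sigma_X^2}=t_0^2+\frac{|\bm N-\alpha t_0\bm S|^2}{\sigma_X^2}+O_P(n^{-1/2}).
\]
By G1, $|\bm U|^2\to v_0$ and $\langle\bm S,\bm U\rangle\to(1-\alpha)t_0\sigma_\Lambda^2$ in probability. Put $s^2=v_0/(n\sigma_X^2)$, and note that $n^{-1/2}\sigma_X^{-2}=o(s)$. We obtain
\[
T=sG+B/\sigma_X^2+o_P(s),
\]
where $B$ is a function of $(\bm S,\bm N)$ alone and $B\to\beta$ in probability.

Every subsequence has a further one along which $(s,b)/\sqrt M\to(p,r)$, with $p^2+r^2=1$, and $B/(\sigma_X^2\sqrt M)$ converges in law in $[-\infty,\infty]$. Call the limit $\Theta$; it is independent of $G$ in the joint limit. If $\beta\ne0$ then $\Theta=r$, and if $\beta=0$ then $r=0$. In both cases $\E\Theta^2\ge r^2$. Since $\delta/\sqrt M\to\infty$, inequality (\ref{eq:alt}) and Fatou's lemma give
\[
\liminf\frac{\E\{(\hat t-t_0)^2\}}{M}\ge\E(pG+\Theta)^2=p^2+\E\Theta^2\ge1
\]
along that subsequence, which proves the claim.
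\end{pf}

\subsection{$\alpha$ optimization}

We now regard $M$ as a function of $\alpha$ at fixed embedding power $\sigma_W^2$. With $P\triangleq\sigma_W^2t_0^2$, condition H2 reads $\alpha<2P/(\sigma_N^2+P)$.

\begin{result}\label{r:alpha}
Let $\bar\alpha=2P/(\sigma_N^2+P)-\epsilon>0$, with $\epsilon>0$. Over $0<\alpha\le\min(1,\bar\alpha)$, the expression $M$ is minimized at $\alpha_{\rm opt}=\min(\alpha^*,\bar\alpha)$, where
\[
\alpha^*=\frac{nP+t_0^2\sigma_X^2}{n\sigma_N^2+nP+t_0^2\sigma_X^2},\qquad
M(\alpha^*)=\frac1{\alpha^*}\cdot\frac{\sigma_N^2}{n\sigma_X^2}.
\]
\end{result}

\begin{pf}
Put $x=(1-\alpha)P/\alpha$, so that $v_0=\sigma_N^2+x^2/P$ and $\beta=(\sigma_N^2-x)/t_0$. By the Cauchy--Schwarz inequality,
\[
\sigma_X^2M=\frac{\sigma_N^2}{n}+\frac{x^2}{nP}+\frac{(\sigma_N^2-x)^2}{t_0^2\sigma_X^2}
\ge\frac{\sigma_N^2}{n}+\frac{\sigma_N^4}{nP+t_0^2\sigma_X^2}=\frac{\sigma_N^2}{n\alpha^*}.
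\]
Equality holds at $x=nP\sigma_N^2/(nP+t_0^2\sigma_X^2)$, that is, at $\alpha=\alpha^*$. As $M$ is convex in $x$ and $x$ is monotone in $\alpha$, the constrained minimizer is $\min(\alpha^*,\bar\alpha)$.
\end{pf}

\section{Intuitive insights}

The proof of Result~\ref{r:main}(a) is an instance of the familiar non-negativity of divergence. Let $\psi(x)=x-1-\log x$, which is twice the Kullback--Leibler divergence between centered Gaussians with variance ratio $x$. Then
\[
f(t,\sigma_\Lambda^2)=\psi\Big(\frac{t_0^2}{t^2}\Big)+\psi\Big(\frac{t^2\sigma_\Lambda^2}{v(t)}\Big)+\log\frac1{\TNLR}.
\]
A trial gain outside the main lobe thus pays for mispredicting the received power and for mispredicting the residual power. It also pays a fixed amount for losing alignment with the lattice. For Costa's choice $\alpha=P/(\sigma_N^2+P)$, which makes $\beta=0$, that amount is $\log(1+P/\sigma_N^2)$, twice the dirty paper capacity \cite{Costa}.

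A known pilot of power $\sigma_X^2$ has Cram\'er--Rao bound $\sigma_N^2/(n\sigma_X^2)$, and $M(\alpha^*)$ exceeds it by exactly the factor $1/\alpha^*$. This makes precise the agreement with pilot-based estimation noted in \cite[Sect.~14]{CP}. With $t_0$, $\sigma_W^2$ and $\sigma_N^2$ fixed, the factor tends to $1$ if and only if $\sigma_X^2/n\to\infty$, and in that limit $\alpha^*$ satisfies H2 if and only if $P\ge\sigma_N^2$. Here, as in \cite{CP}, two lower-bounds are being compared; no upper-bound on the MSE is claimed.

\end{document}
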